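\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,bbm}
\usepackage{natbib}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbbm 1}
\newcommand{\tO}{\tilde O}

\begin{document}

\title{\bf C-MinHash: A Sharp Threshold at $K\sim\sqrt{2D}$\\ for One Permutation to Uniformly Beat MinHash}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Circulant minwise hashing (C-MinHash) estimates the Jaccard similarity $J$ of binary vectors in $D$ dimensions from $K\le D$ hashes. With two independent random permutations and $K\ge2$, its mean square error (MSE) is below that of classical MinHash on every data pair with $0<J<1$. \citet{one} proposed using a single uniformly random permutation in both roles, and observed no loss of accuracy in experiments.

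\vspace{0.1in}

\noindent We show that the guarantee survives this change only above a sharp threshold. As $D\to\infty$, uniformly in $K\le D$, the worst-case ratio of the one-permutation MSE to the MinHash MSE is $1+(1+o(1))/K-(1+o(1))K/(2D)$. The threshold is therefore $K\sim\sqrt{2D}$. For large $D$, starting the shifts at a uniformly random offset restores the guarantee for every $K\ge2$. Below $K\approx\sqrt D$, some such extra randomness is necessary. If a scheme applies one uniform permutation twice, between re-indexings chosen by an independent seed, then it needs more than $(D-2K)/K^2$ seed values to match MinHash on all pairs. This is tight within a factor $2+o(1)$ when $1\ll K\ll\sqrt D$. Such a scheme is exactly unbiased only if its seed already generates a min-wise independent family.
\end{abstract}

\section{Background}

Let $\bm v,\bm w\in\{0,1\}^D$. Write $A$ for the intersection of their supports and $U$ for the union. Their Jaccard similarity is
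\[
J=a/f,\qquad\text{where } a=|A|,\ f=|U|.
\]
Throughout, we assume $0<J<1$, since all estimators below are exact otherwise, and we write $V=J(1-J)$.

\vspace{0.1in}

MinHash \citep{broder,bcfm} estimates $J$ from $K$ independent permutations and has variance $V/K$. C-MinHash-$(\sigma,\pi)$ \citep{two} shuffles the data with one permutation $\sigma$ and then hashes with $K$ circulant shifts of another permutation $\pi$. Its variance is below $V/K$ on every pair, a property called \emph{uniform superiority}. C-MinHash-$(\pi,\pi)$ \citep{one,icml} takes $\sigma=\pi$. For this variant, \citet{one} gave a formula for the mean and studied the MSE by simulation. The more recent variance analysis of \citet{kang} treats two independent permutations. We know of no earlier result that gives uniform superiority with $\sigma=\pi$ for any $K$.

\vspace{0.1in}

In this paper, we determine how far uniform superiority extends to one permutation. Circulant shifting reduces the MSE by a fraction of at least about $K/(2D)$. Re-using the permutation increases it by a fraction of up to about $1/K$. For large $D$, the two effects balance at $K\sim\sqrt{2D}$. Both are small in the usual range of parameters, which agrees with the experiments of \citet{one}. To compare them on all data, including $J=1/D$, we need the covariance of two hashes with error $o(V/D)$. Most of the paper is devoted to this estimate.

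\vspace{0.1in}

The loss comes from the extra fixed points of the square of a random permutation. This effect is well known in cryptography, where it arises for iterated permutations \citep{minaud} and for two-round ciphers built from one permutation \citep{chen}. Our proofs use the standard method of switchings.

\section{Review of MinHash and C-MinHash}

We identify $[D]=\{1,\dots,D\}$ with $\mathbb Z_D$. Arithmetic on indices is modulo $D$, and comparisons use the representatives in $[D]$. Each method below builds $K\le D$ permutations $\psi_1,\dots,\psi_K$ of $[D]$ and reports
\begin{equation}\label{eq:est}
\hat J=\frac1K\sum_{k=1}^K\one\Big\{\min_{i:v_i=1}\psi_k(i)=\min_{i:w_i=1}\psi_k(i)\Big\}.
\end{equation}
MinHash takes the $\psi_k$ independent and uniform. C-MinHash-$(\sigma,\pi)$ takes $\psi_k(i)=\pi(\sigma(i)-k)$, with $\sigma$ and $\pi$ independent and uniform. We measure accuracy by the ratio
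\[
R(\bm v,\bm w)=\frac{\E(\hat J-J)^2}{V/K},
\]
which equals $1$ for MinHash.

\begin{theorem}\citep{two,kang}\label{thm:two}
For $2\le K\le D$, C-MinHash-$(\sigma,\pi)$ is unbiased and has $R(\bm v,\bm w)<1$ for every pair with $0<J<1$.
\end{theorem}

\citet{kang} also computed the size of the gain. To leading order, $1-R$ is $\frac{f}{2f-1}\cdot\frac{K-1}{D}$ when $f/D\to0$, and $\frac{K-1}{2D-f-1}$ when $f/D$ is bounded away from zero. We use these results only for comparison.

Algorithm~\ref{alg} states the one-permutation method with an additional offset $s$. The choice $s=0$ is C-MinHash-$(\pi,\pi)$.

\begin{algorithm}[h]
\textbf{Input:} A vector $\bm v\in\{0,1\}^D$, a uniform permutation $\pi$ of $[D]$, and an offset $s\in\mathbb Z_D$ independent of $\pi$. All vectors share the same $\pi$ and $s$.

\vspace{0.05in}
\textbf{Output:} For $k=1,\dots,K$, the hash value $\min_{i:v_i=1}\pi(\pi(i)-s-k)$.
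\caption{C-MinHash-$(\pi,\pi)$ with offset $s$}\label{alg}
\end{algorithm}

\section{C-MinHash-$(\pi,\pi)$: The Threshold for Uniform Superiority}

All constants in $O(\cdot)$ are absolute. In particular, they do not depend on $K$ or on the data.

\begin{theorem}[Threshold]\label{thm:main}
For $1\le K\le D$, C-MinHash-$(\pi,\pi)$ satisfies
\[
\max_{\bm v,\bm w}R(\bm v,\bm w)=1+\frac1K-\frac K{2D}+O(D^{-1/7})\Big(\frac1K+\frac KD\Big),
\]
where the maximum is over pairs with $0<J<1$. Hence there is a constant $C$ such that, for all sufficiently large $D$:
\begin{itemize}
\item if $K\ge(1+CD^{-1/7})\sqrt{2D}$, the MSE is below that of MinHash on every such pair;
\item if $K\le(1-CD^{-1/7})\sqrt{2D}$, the MSE is above that of MinHash on some pair.
\end{itemize}
\end{theorem}

The examples that attain the maximum, up to the error term, are simple. One vector has a single non-zero, at coordinate $D$. The other has a non-zero there and has many other non-zeros. Theorem~\ref{thm:main} follows from an expansion of the MSE that holds for each pair and each law of the offset.

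\begin{definition}
Let $g(x)=\one\{x\in A\}-J$ for $x\in U$. Put
\[
\rho=\frac fD,\qquad \kappa=\frac1{2-\rho-1/f},\qquad c_f=\frac f{f-1},\qquad q(j)=\binom{D-j}{f-1}\Big/\binom{D-1}{f-1}\quad(j\in[D]),
\]
\[
b_k=\frac{c_f}D\sum_{x\in U}g(x)\,q(x+k),\qquad B=\frac1K\sum_{k=1}^Kb_{s+k},\qquad \theta=\max_{t\in\mathbb Z_D}\frac1K\sum_{k=1}^KP[s+k=t].
\]
\end{definition}

Under a uniform permutation, $q(j)$ is the probability that an element of $U$ with value $j$ is the minimum. The number $\theta\le1/K$ is the largest average weight placed on any one shift.

\begin{theorem}[Expansion]\label{thm:exp}
For $1\le K\le D$, every pair with $0<J<1$, and every law of $s$, Algorithm~\ref{alg} satisfies
\[
R(\bm v,\bm w)=1-\kappa\,\frac{K-1}D+\frac{(1-2J)\,\E B+2K\,\E B^2}V+O(D^{-1/7})\Big(\theta+\frac KD\Big).
\]
\end{theorem}

The term with $\kappa$ agrees to leading order with the two-permutation gain quoted in Section~2. The terms with $B$ are the cost of taking $\sigma=\pi$, and they have two sources:
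\begin{itemize}
\item If $\pi(x)=x+k$, then the $k$-th hash reads the same entry of $\pi$ twice and gives $x$ the value $x+k$. This produces the bias $b_k$, and one copy of $b_kb_l$ in the mixed moment of hashes $k$ and $l$.
\item If $\pi(x)=y+k$ and $\pi(y)=x+l$, then the two hashes read the same two entries in opposite orders. This produces a second copy of $b_kb_l$.
\end{itemize}
The sharp constant in Theorem~\ref{thm:main} depends on there being exactly two copies, through the inequality $|1-2J|+2J(1-J)\le1$. A random offset averages these terms out.

\begin{theorem}[Random offset]\label{thm:off}
For every $\delta>0$ there is $D_0$ such that, for $D\ge D_0$ and $2\le K\le D$, Algorithm~\ref{alg} has $R(\bm v,\bm w)<1$ on every pair with $0<J<1$ in each of the following cases.
\begin{enumerate}
\item[(i)] $s$ is uniform on $\mathbb Z_D$. In this case $R(\bm v,\bm w)=1-(\kappa+O(D^{-1/7}))(K-1)/D$.
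\item[(ii)] $s$ is uniform on $\{0,K,\dots,(M-1)K\}$, where $MK\le D$ and $MK(K-1)\ge(2+\delta)D$.
\end{enumerate}
\end{theorem}

Thus, for large $D$, one permutation and one random number recover the MSE guarantee of Theorem~\ref{thm:two}. The proofs are in Appendices~\ref{app:A} and~\ref{app:B}. We have not made the constants explicit, so these results do not certify superiority at a particular dimension.

\section{Further Lower Bounds}

One might try to avoid the loss by replacing the shifts with better re-indexings, or by drawing $\pi$ non-uniformly. This section limits both approaches. Its results are not asymptotic, and they are proved in Appendix~\ref{app:C}.

\subsection{Arbitrary Re-indexings}

\begin{definition}
A \textbf{two-pass scheme} uses the estimator \eqref{eq:est} with $\psi_k=\alpha_{s,k}\circ\pi\circ\beta_{s,k}\circ\pi\circ\gamma_{s,k}$. Here $\pi$ is uniform, the seed $s$ is independent of $\pi$ and takes $M$ values, and $\alpha_{s,k},\beta_{s,k},\gamma_{s,k}$ are arbitrary fixed permutations of $[D]$.
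\end{definition}

\begin{theorem}\label{thm:seed}
If $MK^2\le D-2K$, then every two-pass scheme has $R(\bm v,\bm w)>1$ for some pair.
\end{theorem}

With $M=1$, this shows that C-MinHash-$(\pi,\pi)$ is not uniformly superior for any $K\le255$ when $D=2^{16}$, or for any $K\le32767$ when $D=2^{30}$. When $1\ll K\ll\sqrt D$, it also shows that the seed length in Theorem~\ref{thm:off}(ii) is optimal among two-pass schemes up to about one bit.

Removing the bias entirely is far more expensive. A random permutation is \emph{min-wise independent} \citep{bcfm} if, for every non-empty $U\subseteq[D]$, its minimizer on $U$ is uniform on $U$.

\begin{theorem}\label{thm:rigid}
A two-pass scheme is unbiased on all pairs if and only if $\alpha_{s,k}\beta_{s,k}^{-1}\gamma_{s,k}$ is min-wise independent, where $k$ is uniform on $[K]$ and independent of $s$. In particular, unbiasedness requires $MK\ge\binom D{\lfloor D/2\rfloor}$.
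\end{theorem}

\subsection{Arbitrary Laws of the Permutation}

\begin{theorem}\label{thm:euler}
Let $D$ be even and $K\in\{D-1,D\}$. There is no probability distribution of $\pi$ under which each of the $K$ collision indicators of C-MinHash-$(\pi,\pi)$ has mean $J$ on all pairs.
\end{theorem}

The proof shows that $\pi$ would have to be a complete mapping of $\mathbb Z_D$, meaning that $x\mapsto x+\pi(x)$ is a bijection. That none exists for even $D$ goes back to Euler; see \citet{hp}. The theorem concerns the individual hashes and makes no claim about their average.

\section{Conclusion}

In high dimension, C-MinHash-$(\pi,\pi)$ inherits the uniform superiority of the two-permutation method above $K\sim\sqrt{2D}$ and loses it below. Its worst-case relative loss is at most $(1+o(1))/K$. A random offset removes the threshold, and no deterministic two-pass scheme can move it below about $\sqrt D$. We do not know whether a non-uniform law of $\pi$ can make each hash unbiased when $D$ is odd or $K$ is much smaller than $D$.

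\appendix

\section{Proof of Theorem~\ref{thm:exp}}\label{app:A}

We may assume that $D$ is large. The notation $\tO$ hides powers of $\log D$. A quantity is \emph{negligible} if it is $O(D^{-10})$, and we omit such terms from error bounds.

\subsection{Reduction to Two Moments}

For $k\in\mathbb Z_D$, let $H_k(x)=\pi(\pi(x)-k)$. Let $W_k$ be the minimizer of $H_k$ on $U$, and let $h_k=H_k(W_k)$. The hashes at shift $k$ collide exactly when $W_k\in A$. Hence $\hat J-J=\frac1K\sum_{k=1}^KZ_{s+k}$, where $Z_k=g(W_k)$. We have
\[
\sum g=0,\quad \sum g^2=\sum g^+=\sum g^-=fV\ge\tfrac12,\quad g^2=V+(1-2J)g,\quad \sum_jq(j)=D/f.
\]
Consequently,
\begin{equation}\label{eq:b}
\sum_{k\in\mathbb Z_D} b_k=0,\qquad \sum_{k\in\mathbb Z_D} b_k^\pm\le c_fV,\qquad |b_k|\le\frac2D\min\Big\{2fV,\frac Df\Big\}\le3\sqrt{V/D}.
\end{equation}

\begin{lemma}\label{lem:mom}
There are numbers $\eta_k\ge0$ with $\sum_{k\in\mathbb Z_D}\eta_k=\tO(1)$ such that, for $k\ne l$,
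\begin{align}
\E Z_k&=b_k+\tO(VD^{-1/6})\,(D^{-1}+\eta_k),\label{eq:m1}\\
\E Z_kZ_l&=-\kappa V/D+2b_kb_l+\tO(VD^{-1/6})\,\big(D^{-1}+D^{-1/2}(\eta_k+\eta_l)\big).\label{eq:m2}
\end{align}
If $2(k-l)=0$ in $\mathbb Z_D$, an additional error $O(VD^{-1/2})$ is allowed in \eqref{eq:m2}.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exp} from Lemma~\ref{lem:mom}]
Expand $\E(\hat J-J)^2$, using $\E Z_k^2=V+(1-2J)\E Z_k$ on the diagonal. The average of $\eta_{s+k}$ over $s$ and $k\in[K]$ is $\tO(\theta)$. Also, $\theta D^{-1/2}\le\theta/K+1/D$. Pairs with $2(k-l)=0$ occur only if $K>D/2$, so they form an $O(1/D)$ fraction of all pairs. The errors therefore total $\tO(VD^{-1/6})(\theta/K+1/D)$.

The terms $2b_kb_l$ give $2\E B^2-2K^{-2}\sum_{k=1}^K\E b_{s+k}^2$. By \eqref{eq:b}, the subtracted term is $O(D^{-1/2}V\theta/K)$. Dividing by $V/K$ gives the theorem.
\end{proof}

It remains to prove Lemma~\ref{lem:mom}. Fix $k\ne l$ and put $d=k-l$. We view $\pi$ as a table in which the \emph{cell} $c$ holds the \emph{value} $\pi(c)$. Let $\tau=\pi^{-1}$ and $S=\pi(U)$. A cell $c$ is \emph{$k$-live} if $c+k\in S$. Then $h_k$ is the least value held by a $k$-live cell.

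\subsection{Sparse Data: $f<D^{1/6}$}

Here we take $\eta_k=0$. Consider the following events, for $x\ne y$ in $U$:
\[
\mathcal I(x,t)=\{\pi(x)=t\}\quad\big(t\in(U+k)\cup(U+l)\big),\qquad \mathcal O(x,y)=\{\pi(x)-k=\pi(y)-l\}.
\]
There are $O(f^2)$ of them. Each $\mathcal I$ has probability $1/D$, and each $\mathcal O$ has probability $1/(D-1)$. If $2d\ne0$, two distinct events occur together with probability $O(D^{-2})$. The same holds for two events of type $\mathcal I$, whatever $d$ is.

Given $\pi|_U$, the cells outside $U$ hold a uniform arrangement of $[D]\setminus S$. Any $2f$ of their values are within total variation distance $O(f^2/D)$ of independent uniform values.

\textbf{The mean.} If no $\mathcal I(x,z+k)$ with $z\in U$ occurs, then $Z_k$ has conditional mean zero. Condition on one such event. With probability $1-O(f^2/D)$ it is the only one.

If $z\ne x$, then $H_k(x)=\pi(z)$. The $f$ values of $H_k$ on $U$ are within $O(f^2/D)$ of independent uniform values, so $Z_k$ has conditional mean $O(f^2/D)$.

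If $z=x$, then $H_k(x)=x+k$. Up to an error $O(f^2/D)$, $x$ is the minimizer with probability $q(x+k)$, and otherwise the minimizer is uniform on $U\setminus\{x\}$. The conditional mean is thus $g(x)(fq(x+k)-1)/(f-1)+O(f^2/D)$.

Summing gives $\E Z_k=b_k+O(f^4/D^2)$.

\textbf{The mixed moment.} If none of the events occurs, then $Z_kZ_l$ has conditional mean zero. Hence $\E Z_kZ_l=O(f^2/D)=O(VD^{-1/2})$, which settles the case $2d=0$. Now let $2d\ne0$.

Condition on $\mathcal I(x,t)$. At least one of $t-k$ and $t-l$ differs from $x$. For that shift, the $f$ hash values are within $O(f^2/D)$ of being independent, uniform, and independent of the values at the other shift. The conditional mean of $Z_kZ_l$ is therefore $O(f^2/D)$.

Next, suppose that only $\mathcal O(x,y)$ occurs. The two hashes then read $2f-1$ exchangeable cells, of which one is shared. Let $I=\one\{W_k=x\}$ and $I'=\one\{W_l=y\}$. Then $\E I=\E I'=1/f$ and $\E II'=1/(2f-1)$. A minimizer that is not at the shared cell is uniform among the other $f-1$ elements, independently of the other minimizer. So the conditional mean is
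\[
g(x)g(y)\,\frac{\E(fI-1)(fI'-1)}{(f-1)^2}=\frac{g(x)g(y)}{2f-1}.
\]
Since $\sum_{x\ne y}g(x)g(y)=-fV$, we get $\E Z_kZ_l=-\frac{fV}{(2f-1)(D-1)}+O(f^4/D^2)$.

Finally, $f^4/D^2\le2Vf^5/D^2\le2VD^{-7/6}$. Also $\kappa=\frac f{2f-1}+O(\rho)$ and $b_kb_l=O(f^2V^2/D^2)$. This proves Lemma~\ref{lem:mom} for sparse data.

\subsection{A Survival Estimate for $f\ge D^{1/6}$}

From now on $f\ge D^{1/6}$. Put
\[
L=\lceil\rho^{-1}\log^2D\rceil,\qquad \lambda=L/D=\tO(1/f),\qquad \varepsilon=\rho+\lambda.
\]
Note that $1/D\le\rho\lambda=\tO(1/D)$. A value is \emph{low} if it is at most $L$. We will use the following facts repeatedly. Given the contents of $O(1)$ cells:
\begin{itemize}
\item another cell holds a low value with probability $O(\lambda)$;
\item another cell holds a specified value with probability $O(1/D)$;
\item a specified value not yet used lies in $S$ with probability $O(\rho)$.
\end{itemize}

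The formula $q(j)=\prod_{i<j}\big(1-\frac{f-1}{D-i}\big)$ shows that $q(j)$ is negligible for $j>L$. It also shows that $q(j)=(1-\rho)^{j-1}+\tO(\lambda)$ for $j\le L$. In particular,
\begin{equation}\label{eq:q2}
D^{-2}\sum_{j\le L}q(j)^2=\frac\kappa{fD}+\tO(\lambda^2/D).
\end{equation}

For $j,j'\le L$, the \emph{tests} are the pairs $(i,k)$ with $i<j$ and the pairs $(i,l)$ with $i<j'$. The \emph{probe} of a test $(i,r)$ is $\tau(i)+r$. The test \emph{hits} if its probe lies in $S$. Thus no test hits exactly when $h_k\ge j$ and $h_l\ge j'$. If an event $E$ prescribes the values of some cells, we call $(i,r)$ a \emph{prescribed test} when $i$ is one of those values.

\begin{lemma}\label{lem:surv}
The probability $P[h_k>L]$ is negligible. Let $E$ prescribe at most five cells, and suppose that no prescribed test has a prescribed value as its probe. Then, for $j,j'\le L$,
\[
P[h_k\ge j,\ h_l\ge j'\mid E]=q(j)q(j')+\tO(\varepsilon).
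\]
If the prescribed tests have distinct probes, the error is $\tO(\lambda)$.
\end{lemma}

\begin{proof}
Reveal $\tau(1),\dots,\tau(L)$. Except with negligible probability, at most $L/2$ of the numbers $\tau(i)+k$ are low, and at most $f/2$ elements of $U$ hold low values. Indeed, the failure probabilities are at most $2^L(2\lambda)^{L/2}$ and $2^f\lambda^{f/2}$. The set $S\setminus[L]$ is then uniform with at least $f/2$ elements. It misses all these probes with probability at most $(1-\rho/2)^{L/2}$, which is negligible.

For the second claim, omit any prescribed test that repeats the probe of an earlier prescribed test. This changes the number of tests by $O(1)$ and accounts for an error $O(\rho)$. Run the remaining tests in turn, prescribed ones first. A test $(i,r)$ reveals $\tau(i)$, and then $\tau(t)$ for its probe $t$. Call the test \emph{stale} if $\tau(t)$ is already known at that point. No prescribed test is stale.

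Any other test can be stale only if $t$ is low, is prescribed, or is the probe of another test. This has probability $O(\lambda)$. The probability that $t$ is prescribed or equals $i$ is $O(1/D)$. In each of the other $O(L)$ alternatives, the coincidence has probability $O(1/D)$, and a hit costs a further factor $O(\rho)$. So a test is both stale and a hit with probability $\tO(1/D)$.

Suppose $m=O(L)$ cells have been revealed, and $n$ of them lie in $U$. A test that is not stale then hits with probability
\[
\frac{f-n}{D-m}=\rho+O\Big(\frac{n+\rho L}D\Big),\qquad\text{where }\E n=O(1+\rho L)=\tO(1).
\]
We can therefore couple the tests with independent Bernoulli$(\rho)$ variables so that each disagrees with probability $\tO(1/D)$. There are at most $2L$ tests, so the total error is $\tO(\lambda)$.
\end{proof}

Define
\[
\chi_k(x)=\one\{x+k\text{ is low}\},\qquad \nu(x)=|g(x)|+V,\qquad \nu_k=\sum_{x\in U}\nu(x)\chi_k(x),\qquad \eta_k=\frac{\nu_k}{VD}.
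\]
Then $\nu\le2$ and $\sum_U\nu=3fV$. Hence $\nu_k\le2L$ and $\sum_k\eta_k=3f\lambda=\tO(1)$, as required.

\subsection{The Mean}

We claim that, for distinct $x,x'\in U$,
\begin{equation}\label{eq:mean}
P[W_k=x]-P[W_k=x']=\frac{q(x+k)-q(x'+k)}D+\tO(\lambda/D)\,\big(\chi_k(x)+\chi_k(x')\big).
\end{equation}
Multiplying by $g(x)$, summing over $x$ and averaging over $x'$ gives $\E Z_k=b_k/c_f+\tO(\lambda\nu_k/D)$. Since $c_f=1+O(1/f)$ and $b_k=O(\nu_k/D)$, this proves \eqref{eq:m1}.

By Lemma~\ref{lem:surv}, we may count only outcomes with $h_k$ low. For any two cells $c,c'$, direct substitution shows that
\begin{equation}\label{eq:conj}
\pi\mapsto(c+k\ \ c'+k)\circ\pi\circ(c\ c')\quad\text{changes $H_k$ into}\quad(c+k\ \ c'+k)\circ H_k\circ(c\ c').
\end{equation}
If neither $x+k$ nor $x'+k$ is low, take $c=x$ and $c'=x'$. This bijection exchanges the two events in \eqref{eq:mean}, and the claim follows.

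Otherwise, pair $\pi$ with $\pi\circ(x\ x')$. Both have the same live cells. Put $u=\pi(x)$. Then $x$ wins under $\pi$, or $x'$ wins under $\pi\circ(x\ x')$, exactly when $u-k$ is the $k$-live cell of least value under the permutation in question. Suppose $u-k\notin\{x,x'\}$. The two outcomes can differ only if all of the following hold:
\begin{itemize}
\item the cell $u-k$ holds a low value;
\item one of $x,x'$ holds a low value;
\item one of $x+k,x'+k$ lies in $S$.
\end{itemize}
This has probability $O(\lambda^2\rho+\lambda/D)$. The second term covers the case in which one of the three cells $x,x',u-k$ holds that element of $S$.

It remains to count the outcomes in which $x$ wins and $\pi(x)-k\in\{x,x'\}$, and likewise for $x'$. If $\pi(x)=x'+k$, then $\pi(x')$ must be low, which has total probability $O(\lambda/D)$. The case $\pi(x)=x+k$ contributes $(q(x+k)+\tO(\lambda))/D$, by Lemma~\ref{lem:surv} with $j'=1$. This proves \eqref{eq:mean}.

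\subsection{The Mixed Moment: A Bound for All Quadruples}

For $x,y\in U$, define
\begin{align*}
p(x,y)&=P[W_k=x,\ W_l=y,\ h_k\le L,\ h_l\le L],\\
m(x,y)&=q(x+k)q(y+l)+q(x+l)q(y+k),\\
\tilde p(x,y)&=p(x,y)+\frac{\kappa\,\one\{x=y\}}{fD}-\frac{m(x,y)}{D^2}.
\end{align*}
For a quadruple $Q=(x,x',y,y')\in U^4$ and a function $F$ on $U^2$, let
\[
\Delta F=F(x,y)-F(x',y)-F(x,y')+F(x',y').
\]
Put $\chi=\max(\chi_k,\chi_l)$, and let $\chi_Q$ be the maximum of $\chi$ over the entries of $Q$. Since $\sum g=0$,
\begin{equation}\label{eq:decomp}
\E Z_kZ_l=-\frac{\kappa V}D+\frac{2b_kb_l}{c_f^2}+\frac1{f^2}\sum_{Q\in U^4}g(x)g(y)\,\Delta\tilde p,
\end{equation}
up to a negligible term. We must show that the last sum is small.

\begin{lemma}\label{lem:all}
The following bounds hold for every $Q$.
\begin{enumerate}
\item[(i)] If $f>D^{2/3}$, then $\Delta\tilde p=\tO(\lambda^3+\chi_Q/(fD))$.
\item[(ii)] If $D^{1/6}\le f\le D^{2/3}$, then $\Delta\tilde p=\tO(\varepsilon/(fD))$ when $2d\ne0$, and $\Delta\tilde p=\tO(1/(fD))$ when $2d=0$.
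\end{enumerate}
\end{lemma}

\begin{proof}
Write
\[
u=\pi(x),\quad w=\pi(y),\quad c_0=u-k,\quad c=w-l,\quad j=\pi(c_0),\quad j'=\pi(c).
\]
Then $p(x,y)$ is the sum of $P[E]\,P[h_k\ge j,h_l\ge j'\mid E]$ over all assignments $E$ to the cells $x,y,c_0,c$ with $j,j'$ low. Let $p_1,p_2,p_3$ be the parts with $c_0=x$, with $c=y$, and with $c_0=c$, respectively. Let $p_*$ be the part in which none of these holds. The overlaps between $p_1,p_2,p_3$ total $O((\chi(x)+\chi(y))/D^2)$.

\textbf{1) The parts $p_1$ and $p_2$.} In $p_1$ we have $u=j=x+k$, which must be low.

If $y\ne x$, discard the terms in which $w$ or $w+d$ is low, or $c\in\{x,y\}$, or $j'=x+l$. Their mass is $O(\lambda^2/D+D^{-2})$. If $y=x$, discard instead the terms with $j'\in\{x+l,w+d\}$, whose mass is $O(D^{-2})$.

In the remaining terms, the only prescribed test has probe $x+l$ or $w+d$, and this is not a prescribed value. Apply Lemma~\ref{lem:surv} and sum over $j'$, and over $w$ if $y\ne x$. This gives the first formula below, and the second follows by symmetry:
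\[
p_1(x,y)=\frac{q(x+k)+\tO(\varepsilon)\chi(x)}{fD},\qquad p_2(x,y)=\frac{q(y+l)+\tO(\varepsilon)\chi(y)}{fD}.
\]
The operator $\Delta$ annihilates both main terms.

\textbf{2) The part $p_3$.} This part vanishes if $x=y$. Otherwise $w=u-d$ and $j=j'$. The terms with $c\in\{x,y\}$ have mass $O((\chi(x)+\chi(y))/D^2)$. The other terms with $u$ or $w$ low have mass $O(\lambda^2/D)$. The remaining terms have no prescribed tests. By Lemma~\ref{lem:surv} and \eqref{eq:q2},
\[
p_3(x,y)=\frac{\kappa\,\one\{x\ne y\}}{fD}+\tO\Big(\frac{\lambda^2}D+\frac{\chi(x)+\chi(y)}{D^2}\Big).
\]
The main term and the diagonal correction in $\tilde p$ add up to a constant. Also, $m(x,y)=O(\chi(x)\chi(y))$. So it remains only to bound $\Delta p_*$.

\textbf{3) A preliminary bound for $p_*$.} Let $T\supseteq\{x,y\}$ have at most three elements. The outcomes counted by $p_*$ in which $c_0$ or $c$ lies in $T$ have probability
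\begin{equation}\label{eq:T}
O(\lambda^2/D+D^{-2}).
\end{equation}
If $x\ne y$ and both cells lie in $T$, then $u$ and $w$ each have $O(1)$ possible values, which gives the second term. In every other case, one of $u,w$ has $O(1)$ possible values, and two other cells must hold low values. For $T=\{x,y\}$, the second term arises only when $\chi(x)=\chi(y)=1$.

\textbf{4) Proof of (i).} Apply \eqref{eq:T} with $T=\{x,y\}$. Also discard the terms in which one of $u,w,u-d,w+d$ is low; their mass is $O(\lambda^3)$. The only prescribed test now has probe $u-d$ or $w+d$. This probe is not low, and it differs from $u$ and $w$ because $c_0\ne c$. Whether or not $x=y$, Lemma~\ref{lem:surv} gives
\[
p_*(x,y)=D^{-2}\sum_{j\ne j'}q(j)q(j')+\tO\big(\lambda^3+\chi(x)/D^2\big).
\]
The main term is constant, which proves (i).

\textbf{5) Proof of (ii).} It suffices to bound $p_*(x,y)-p_*(x,y')$ for $y\ne y'$ and any $x\in U$. Put
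\[
T=\{x,y,y'\},\quad w'=\pi(y'),\quad c'=w'-l,\quad e=c+k,\quad e'=c'+k.
\]
Call $\pi|_T$ \emph{exceptional} if either of the following holds:
\begin{itemize}
\item $\pi(z)-z'\in\{k,l,2l-k\}$ for some $z,z'\in T$;
\item $\pi(z)-\pi(z')\in\{\pm d,\pm2d\}$ for some distinct $z,z'\in T$.
\end{itemize}
This has probability $O(1/D)$. Together with \eqref{eq:T}, this shows that exceptional outcomes contribute $O(\lambda^2/D+D^{-2})=\tO(\varepsilon/(fD))$.

Now condition on a non-exceptional $\pi|_T$. The cells $c_0,c,c'$ are distinct and lie outside $T$, and $e,e'\notin\pi(T)$. Let $P_y$ and $P_{y'}$ be the conditional probabilities of the events that define $p(x,y)$ and $p(x,y')$.

\textbf{Case 5a) $c$ or $c'$ lies in $U$.} This case has probability $O(\rho)$. Prescribe $\pi|_T$ and the two winning cells. The probes of the prescribed tests lie among $T+k$, $T+l$, $u-d$, $e$ and $e'$. None of these lies in $\pi(T)$. Discard the $O(L)$ pairs $(j,j')$ in which $j$ or $j'$ equals one of them. Lemma~\ref{lem:surv} then shows that both $P_y$ and $P_{y'}$ equal $f^{-2}+\tO(\varepsilon\lambda^2)$. The contribution of this case is $\tO(\rho\varepsilon\lambda^2)=\tO(\varepsilon/(fD))$.

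\textbf{Case 5b) $c,c'\notin U$.} Pair $\pi$ with $\pi\circ(c\ c')$. This preserves $\pi|_U$. It exchanges $H_l(y)$ and $H_l(y')$, and fixes the other values of $H_l$ on $U$. It fixes $H_k$ on $U$ unless $e$ or $e'$ lies in $S$. Therefore
\[
|P_y-P_{y'}|\le P[\pi(c_0)\text{ is low},\ \pi(c)\text{ or }\pi(c')\text{ is low},\ \{e,e'\}\cap S\ne\emptyset]=O(\lambda^2\rho+\lambda/D)=\tO(1/(fD)).
\]
This is enough if $2d=0$. It is also enough when $e$ or $e'$ is low, because that has probability $O(\lambda)$.

\textbf{Case 5c) $c,c'\notin U$, neither $e$ nor $e'$ is low, and $2d\ne0$.} Here we improve on Case 5b by pairing $\pi$ with $(e\ e')\circ\pi\circ(c\ c')$. This preserves $\pi|_T$. By \eqref{eq:conj}, it also preserves every low value of $H_k$ on $U$.

Among the elements $z\in U$ with $\pi(z)\notin\{e,e'\}$, the low values of $H_l$ are preserved, except that $y$ and $y'$ exchange theirs. An element with $\pi(z)\in\{e,e'\}$ reads one of the cells $e-l$ and $e'-l$ at shift $l$, under both permutations. These two cells lie outside $T\cup\{c_0,c,c'\}$, because $\pi|_T$ is not exceptional and $2d\ne0$.

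Thus the pairing can fail only if $\pi(c_0)$ is low, one of $\pi(c),\pi(c')$ is low, one of $\pi(e-l),\pi(e'-l)$ is low, and $e$ or $e'$ lies in $S$. As $e$ and $e'$ are not low, this has probability $O(\lambda^3\rho)=\tO(\varepsilon/(fD))$.
\end{proof}

\subsection{The Mixed Moment: A Better Bound for Generic Quadruples}

Call $Q$ \emph{generic} if its four entries are distinct and no two of them differ by $\pm d$. Equivalently, the eight numbers in $Q+\{k,l\}$ are distinct.

\begin{lemma}\label{lem:gen}
If $Q$ is generic, then $\Delta\tilde p=\tO(\lambda^3/D+\chi_Q\lambda/D^2)$.
\end{lemma}

\begin{proof}
Let $u,u',w,w'$ be the values of $\pi$ at $x,x',y,y'$. Let $\xi$ range over the group of order four generated by $(x\ x')$ and $(y\ y')$. All the permutations $\pi\xi$ have the same live cells. Let $I(\xi)$ indicate that, under $\pi\xi$, the $k$-live cell of least value is $u-k$, the $l$-live cell of least value is $w-l$, and both values are low. Then $\E I(\xi)=p(\xi x,\xi y)$, so
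\[
\Delta p=\E\sum_\xi\operatorname{sgn}(\xi)I(\xi).
\]
Each $I(\xi)$ depends only on $u$, $w$ and the low values held by live cells. The alternating sum therefore vanishes unless all of the following hold:
\begin{enumerate}
\item[(a)] $u$ or $u'$ is low, and $w$ or $w'$ is low;
\item[(b)] $S$ meets both $\{x,x'\}+\{k,l\}$ and $\{y,y'\}+\{k,l\}$;
\item[(c)] each of the cells $u-k$ and $w-l$ either lies in $Q$ or holds a low value.
\end{enumerate}
We split the expectation according to $(u,w)$.

\textbf{Case 1) The cells $u-k$ and $w-l$ are distinct and lie outside $Q$.} By (a) and (c), four of the six cells $x,x',y,y',u-k,w-l$ hold low values. By (b), one of $O(1)$ specified values lies in $S$. Either it is held by one of the six cells, or this costs a further factor $O(\rho)$. The probability is $O(\lambda^3/D+\lambda^4\rho)=\tO(\lambda^3/D)$.

\textbf{Case 2) $u-k=w-l\notin Q$, and $u,w$ are not both low.} The equation has probability $O(1/D)$. Conditions (a) and (c) then require three further low values. The probability is $O(\lambda^3/D)$.

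\textbf{Case 3) Exactly one of the two cells lies in $Q$,} say $u-k$. This has probability $O(1/D)$. One of $w,w'$ is low, and so is $\pi(w-l)$. If $\chi_Q=0$, then $u$ is not low, so $u'$ is. The probability is then $O(\lambda^3/D)$.

Suppose instead that $\chi_Q=1$. The two sets in (b) are disjoint, so $S$ contains an element of $Q+\{k,l\}$ other than $u$. The probability is $O(D^{-1}(\lambda^2\rho+\lambda/D))=\tO(\lambda/D^2)$.

\vspace{0.05in}

In the last two cases we evaluate the four terms. For $\bar x\in\{x,x'\}$ and $\bar y\in\{y,y'\}$, the relevant term is the part of $p(\bar x,\bar y)$ in which $(u,w)=(\pi(\bar x),\pi(\bar y))$ satisfies the case condition.

\textbf{Case 4) $u-k=w-l\notin Q$, and $u,w$ are both low.} We sum over $O(L^2)$ pairs $(u,j)$, where $j=\pi(u-k)$. The range of summation does not depend on $\bar x,\bar y$. Each assignment has probability $1/(D(D-1)(D-2))$.

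The prescribed tests have distinct probes in $\{\bar x,\bar y\}+\{k,l\}$. Such a probe can equal $u$, $w$ or $j$ only if $\chi_Q=1$, and then only for $O(L)$ pairs. For all other pairs, Lemma~\ref{lem:surv} gives $q(j)^2+\tO(\lambda)$. The four terms thus agree up to $\tO(L^2\lambda/D^3+\chi_QL/D^3)$, which is within the claimed error.

\textbf{Case 5) Both cells lie in $Q$.} This has probability $O(D^{-2})$. If $\chi_Q=0$, then (a) forces $u'$ and $w'$ to be low. The contribution is then $O(\lambda^2/D^2)=O(\lambda^3/D)$, and $\Delta m$ is negligible.

Let $\chi_Q=1$. If one of the two cells lies outside $\{\bar x,\bar y\}$, its value must be low, and the probability is $O(\lambda/D^2)$. Four assignments remain, each of probability $1/(D(D-1))$:
\[
\begin{array}{cc|cc}
\pi(\bar x)&\pi(\bar y)&j=H_k(\bar x)&j'=H_l(\bar y)\\\hline
\bar x+k&\bar y+l&\bar x+k&\bar y+l\\
\bar y+k&\bar x+l&\bar x+l&\bar y+k\\
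\bar x+k&\bar x+l&\bar x+k&\bar x+k\\
\bar y+k&\bar y+l&\bar y+l&\bar y+l
\end{array}
\]
In each row, the prescribed tests have distinct probes in $\{\bar x,\bar y\}+\{k,l\}$. By genericity, the only pairs whose probe is a prescribed value are $(j,k)$ and $(j',l)$, and these are not tests. So Lemma~\ref{lem:surv} applies to every row with $j,j'$ low. The other rows contribute nothing, and for them $q(j)q(j')$ is negligible. The total is
\[
D^{-2}\big(m(\bar x,\bar y)+q(\bar x+k)^2+q(\bar y+l)^2+\tO(\lambda)\big).
\]
The operator $\Delta$ annihilates the two squares. The term $m$ is the one subtracted in $\tilde p$.
\end{proof}

\subsection{Completing the Proof of Lemma~\ref{lem:mom}}

In \eqref{eq:decomp}, bound the weight of each quadruple by
\[
\frac{|g(x)g(y)|}{f^2}\le\frac{\nu(x)\nu(x')\nu(y)\nu(y')}{(fV)^2}.
\]
Summing $\nu$ over a free entry gives $3fV$. Summing over an entry with $\chi=1$ gives at most $\nu_k+\nu_l\le4L$. In a non-generic quadruple, either of two related entries is determined by the other up to three choices, and summing over it gives $O(1)$. The total weights are therefore as follows:
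\[
\begin{array}{l|cc}
&\text{any }\chi_Q&\chi_Q=1\\\hline
\text{all }Q&O((fV)^2)&O(fVL)\\
\text{non-generic }Q&O(fV)&O(\nu_k+\nu_l)
\end{array}
\]
By Lemma~\ref{lem:gen}, the generic quadruples contribute
\[
\tO\big((fV)^2\lambda^3/D+fVL\lambda/D^2\big)=\tO(V/(fD)).
\]
For the non-generic quadruples we use Lemma~\ref{lem:all}. If $f\le D^{2/3}$, they contribute $\tO(V\varepsilon/D)=\tO(VD^{-7/6})$, or $\tO(V/D)$ when $2d=0$. If $f>D^{2/3}$, they contribute
\[
\tO\Big(\frac V{f^2}+\frac{\nu_k+\nu_l}{fD}\Big)=\tO\big(VD^{-4/3}+VD^{-2/3}(\eta_k+\eta_l)\big).
\]
Finally, by \eqref{eq:b}, removing the factor $c_f^{-2}$ in \eqref{eq:decomp} costs $O(V/(fD))$. This proves \eqref{eq:m2}. \qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:off}}\label{app:B}

\textbf{An upper bound for any offset.} We first show that
\begin{equation}\label{eq:up}
R(\bm v,\bm w)\le1+\theta-\frac{K-1}{2D}+O(D^{-1/7})\Big(\theta+\frac KD\Big).
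\end{equation}
Let $X=((1-2J)\E B+2K\E B^2)/V$. Since $\kappa\ge1/2$, it suffices to show that $X\le\theta$ up to this error. By \eqref{eq:b}, we have $|B|\le c_fV/K$, and both numbers $m_\pm=\E B^\pm$ lie in $[0,c_f\theta V]$.

Suppose $f<D^{1/6}$. Then $|B|\le4fV/D$, so $K\E B^2/V=O(D^{-2/3}K/D)$. Also $|1-2J|\le1-2/f$, so the linear term is at most $(1-2/f)c_f\theta\le\theta$.

Suppose $f\ge D^{1/6}$. Then
\[
VX\le(1-2J)(m_+-m_-)+2c_fV(m_++m_-).
\]
The right side is linear in $(m_+,m_-)$, so it is largest at a corner of the square. Hence
\[
X\le(1+O(D^{-1/6}))\,\theta\max\{|1-2J|+2V,\ 4V\}.
\]
Both entries are at most $1$, since $|1-2J|+2V=1-2\min(J,1-J)^2$. This proves \eqref{eq:up}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $s=0$ we have $\theta=1/K$, so \eqref{eq:up} gives the upper bound. Here replacing $K-1$ by $K$ is within the error term.

For the lower bound, let $A=\{D\}$, and let $U$ be any set of size $f$ that contains $D$. Take $f=D$ if $K\le D^{1/3}$, and $f=\lceil D^{3/4}\rceil$ otherwise. In both cases $(1-\rho)^K$ is negligible. The numbers $\rho q(j)$ form the law of the minimum of a uniform $f$-subset of $[D]$. Thus $\sum_{k\le K}q(k)\ge\rho^{-1}(1-(1-\rho)^K)$. Also $\sum_{z\in U}q(z+k)\le\rho^{-1}$ for each $k$. Therefore
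\[
B\ge\frac{c_f}{fK}\Big(1-(1-\rho)^K-\frac Kf\Big),\qquad\text{and so}\qquad X\ge\frac1K-O(1/f).
\]
The error satisfies $1/f\le D^{-1/4}(1/K+K/D)$. If $K\le D^{1/3}$, then $\kappa K/D=O(D^{-1/3}/K)$. Otherwise $\kappa=1/2+O(D^{-1/4})$. In both cases Theorem~\ref{thm:exp} gives the matching lower bound. The two consequences follow by comparing $1/K$ with $K/(2D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:off}]
In (i), $\theta=1/D$. By \eqref{eq:b}, $\E B=0$ and $\E B^2\le\max_k|b_k|\cdot\E|B|=O(VD^{-3/2})$. Now apply Theorem~\ref{thm:exp}, using $K\le2(K-1)$. In (ii), $\theta=1/(MK)\le(K-1)/((2+\delta)D)$, and \eqref{eq:up} applies.
\end{proof}

\section{Proofs of Theorems~\ref{thm:seed}--\ref{thm:euler}}\label{app:C}

\begin{proof}[Proof of Theorem~\ref{thm:seed}]
Take $U=[D]$ and $A=\{x\}$, so that $J=1/D$. Hash $k$ collides exactly when $\psi_k^{-1}(1)=x$. Fix $(s,k)$, drop the subscripts, and put $j=\alpha^{-1}(1)$. Then $\psi_k^{-1}(1)=\gamma^{-1}(Y)$, where $Y=\tau(\beta^{-1}(\tau(j)))$.

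If $\tau(j)=\beta(j)$, then $Y=\beta(j)$. Otherwise $Y$ is uniform on $[D]\setminus\{\tau(j)\}$. Hence
\[
P[Y=z]=\frac{D-2}{D(D-1)}+\frac{\one\{z=\beta(j)\}}{D-1}.
\]
Some pair $(s,k)$ has weight at least $1/(MK)$ in $\E\hat J$. Choose $x=\gamma^{-1}\beta(j)$ for that pair. The bias then satisfies
\[
b:=\E\hat J-\frac1D\ge\frac{D-MK}{MKD(D-1)}.
\]
Since $K\hat J$ is a non-negative integer, $\hat J^2\ge\hat J/K$. It follows that
\[
\E(\hat J-J)^2-\frac VK\ge\frac{b(D-2K)}{KD}-\frac{K-1}{KD^2}.
\]
The right side is positive if $(D-MK)(D-2K)>MK(K-1)(D-1)$. This holds under our assumption, because
\[
(D-MK)(D-2K)>D(D-MK-2K)\ge DMK(K-1).\qedhere
\]
\end{proof}

The last two proofs use an observation of \citet{bcfm}, which we recall. For a random permutation, let $G(T,x)$ be the probability that $T$ is exactly the set of elements ranked before $x$. The probability that $x$ is the minimizer on $U$ equals $\sum_{T\subseteq[D]\setminus U}G(T,x)$. By M\"obius inversion, a min-wise independent permutation has the same $G$ as a uniform one. Consequently, each element has a uniform rank. Moreover, every set of size $\lfloor D/2\rfloor$ occurs as the set of first-ranked elements, so the support has at least $\binom D{\lfloor D/2\rfloor}$ members.

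\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Let $k$ be uniform on $[K]$. Taking $A=\{x\}$ shows that the scheme is unbiased on all pairs exactly when $\psi_k$ is min-wise independent. Put
\[
\phi=\alpha\beta^{-1}\gamma,\qquad \zeta=(\beta^{-1}\gamma)^{-1}(\pi\beta)(\beta^{-1}\gamma).
\]
Then $\psi_k=\phi\zeta^2$, and $\zeta$ is uniform and independent of $\phi$.

Let $\mathcal M$ be the linear span of the functions
\[
F_{U,x}(\psi)=\one\{x\text{ minimizes $\psi$ on }U\}-1/|U|,\qquad x\in U\subseteq[D].
\]
Since $F_{U,x}(\psi\xi)=F_{\xi U,\xi x}(\psi)$ for every permutation $\xi$, the operator $(NF)(\psi)=\E F(\psi\zeta^2)$ maps $\mathcal M$ into itself.

The law of $\zeta^2$ is invariant under conjugation. So $N$ acts on the isotypic component of an irreducible character $\chi$ as the scalar $\E\chi(\zeta^2)/\chi(1)$. Every irreducible representation of the symmetric group is real, and the Frobenius--Schur theorem therefore gives $\E\chi(\zeta^2)=1$ \citep[Section~13.2]{serre}. Thus $N$ is invertible, and $N\mathcal M=\mathcal M$.

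It follows that $\E F(\psi_k)=\E(NF)(\phi)$ vanishes for all $F\in\mathcal M$ if and only if $\E F(\phi)$ does. This is the first claim. The second follows because $\phi$ takes at most $MK$ values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euler}]
Suppose that such a distribution exists. Then $H_k$ is min-wise independent for each $k\le D-1$, so $P[H_k(x)=j]=1/D$ for all $x$ and $j$. For fixed $x$, the map $k\mapsto H_k(x)$ is a bijection of $\mathbb Z_D$. Hence the same equality holds for $k=D$. The count
\[
n(\pi)=\#\{(x,k)\in\mathbb Z_D^2:H_k(x)=x+k\}
\]
therefore has mean $D$. Substituting $y=\pi(x)-k$ gives
\[
n(\pi)=\#\{(x,y)\in\mathbb Z_D^2:x+\pi(x)=y+\pi(y)\}\ge D,
\]
with equality only if $x\mapsto x+\pi(x)$ is a bijection. The values of this map sum to $0$ modulo $D$, while the values of a bijection sum to $D/2$ when $D$ is even. So $n(\pi)>D$ for every $\pi$, which is a contradiction.
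\end{proof}

\end{document}
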